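# Near-Optimal Sparse Non-negative Matrix Factorization in Linear Time by Local Variable Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coordinate descent methods for Non-negative Matrix Factorization (NMF) run fastest when the solution is sparse, but they are only known to reach stationary points. We show that sparsity suffices to approximate the *global* optimum in linear time. Let $V$ be any non-negative matrix, and consider its best rank-$k$ factorization in which every row and column uses at most $s$ components. Our method finds sparse non-negative factors of inner dimension $O(k/\epsilon)$ whose squared error is larger by at most $\epsilon\|V\|_F^2$. Its expected time is $C(s,\epsilon)\cdot\mathrm{nnz}(V)$, where the constant depends neither on $k$ nor on the size of $V$. It needs no separability, incoherence, random model or warm start. The main tool is a variable selection rule based on short random walks on the data. We obtain a similar result for the entrywise L1 error, and a nearly linear time result for the KL-divergence when the target has a bounded likelihood ratio. Some increase in the inner dimension is necessary unless P = NP.

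## Categories and Subject Descriptors

I.2.6 [Artificial Intelligence]: Learning; G.1.6 [Numerical Analysis]: Optimization

## General Terms

Algorithms, Theory

## 1. INTRODUCTION

NMF approximates a non-negative $m\times n$ matrix $V$ by a product $X=WH$ of non-negative matrices with inner dimension $k$. Thus $X$ is a sum of $k$ non-negative rank-one *components*. The two standard objectives [13] are

$$f(X)=\|V-X\|_F^2,\tag{1}$$

$$\mathrm{KL}(X)=\sum_{i,j}\Big(V_{ij}\log\frac{V_{ij}}{X_{ij}}-V_{ij}+X_{ij}\Big).\tag{2}$$

Both factors are often sparse: a document treats a few topics, and a word belongs to a few topics. We call $Y=W^*H^*$ a *$(k,s)$-factorization* if $W^*,H^*\ge0$ have inner dimension $k$, and each row of $W^*$ and each column of $H^*$ has at most $s$ nonzeros. The components may be large, of very different sizes, and overlapping.

Coordinate descent is among the most successful approaches to (1) and (2) [8, 10]. Hsieh and Dhillon [10] added a variable selection rule. They observed that the resulting method, GCD, gains most when the solution is sparse, and that it often reaches a lower objective value than cyclic updates. Their theory shows that limit points are stationary. It leaves open whether sparsity and variable selection can guarantee a good solution, and at what cost.

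Known global guarantees are restrictive. NMF is NP-hard [22], for (1) even when $k=2$ [21]. General algorithms take time exponential in $k$ [2, 17]. Faster ones assume separability [2], orthogonality [7], or random coefficients and a warm start [16].

In this paper we give a method, Local Coordinate Descent (LCD), that competes with every $(k,s)$-factorization of every matrix $V$. For fixed $s$ and accuracy, it takes time $O(N)$, where $N$ is the number of nonzeros of $V$. In comparison, one outer iteration of GCD can cost order $Nk$. LCD repeatedly selects a set of rows and columns by random walks, fits a new component on this set, and keeps it if the objective decreases enough. Each row and column is selected only a constant number of times in expectation. Nevertheless, the selected sets capture useful pieces of the unknown components.

Section 2 describes LCD for (1), and Section 3 adapts it to (2) and to the L1 error. Section 4 states the guarantees and relates them to earlier work. Section 5 covers implementation, and Section 6 concludes. The longer proofs are in the Appendix. Throughout, $V$ has no zero row or column, $k\le\min(m,n)$, and $\epsilon\in\{1/2,1/4,\dots\}$.

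## 2. LOCAL COORDINATE DESCENT FOR LEAST SQUARES NMF

Normalize $\|V\|_F=1$ and put $P_{ij}=V_{ij}^2$. We refer to rows and columns as *vertices*. For a vertex $x$, let $\mu_x$ be the corresponding row or column sum of $P$. The total weight $\sum_x\mu_x$ is 2.

### 2.1 Basic update rule for one component

Let $X=WH$ be the current product and $R=V-X$. Suppose that a set $S$ of rows and a set $T$ of columns have been selected. We fit a new component $wh^T$ supported on $S\times T$.

First draw $t$ *seeds* $i_1,\dots,i_t\in S$ independently, with probabilities proportional to $\mu_i$. Set $w^0=\sum_l e_{i_l}/\sqrt{\mu_{i_l}}$, where $e_i$ is the $i$th unit vector. One sweep of exact coordinate updates on $h$, followed by one on $w$, gives

$$h_j=\frac{\max(0,(R^Tw^0)_j)}{\|w^0\|^2}\quad(j\in T),\qquad w_i=\frac{\max(0,(Rh)_i)}{\|h\|^2}\quad(i\in S).\tag{3}$$

Adding $wh^T$ decreases $f$ by

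$$D=\sum_{i\in S}\max(0,(Rh)_i)^2/\|h\|^2.\tag{4}$$

If $S$ is empty or $h=0$, there is no candidate and $D=0$.

### 2.2 Variable selection strategy

The selection rule applies to any non-negative matrix $P$ with total sum one. Put $\kappa_{ij}=P_{ij}/(\mu_i\mu_j)$. If $P$ has an isolated rank-one block of mass $\alpha$, then $\kappa_{ij}=1/\alpha$ on this block. So $\kappa_{ij}$ indicates the size of the component to which an entry belongs.

The rule has parameters $M\ge2$, $\xi\in(0,1)$ and $\alpha_{\min}\in(0,1]$. The *scales* are the powers of two in $[\alpha_{\min},1]$. Let

$$L=\lceil256/\xi^2\rceil,\qquad \Gamma=\sum_{\text{scales }\alpha}1/\alpha\le2/\alpha_{\min}.$$

An entry is *$\alpha$-typical* if $1/M\le\alpha\kappa_{ij}\le M$. Each entry is typical for at most $2\log_2M+1\le2M$ scales. Let $\mathcal N_\alpha(x)$ be the set of vertices joined to $x$ by an $\alpha$-typical entry. Every $y$ in this set has $\mu_y\le M\alpha P_{xy}/\mu_x$, so

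$$\mu(\mathcal N_\alpha(x))\le M\alpha.\tag{5}$$

Call $x$ *active* at scale $\alpha$ if $\mu(\mathcal N_\alpha(x))\ge\xi\alpha/(8M)$. Let $G_\alpha$ be the bipartite graph of $\alpha$-typical entries between active vertices.

---

**Algorithm 1** Select

1. Choose the scale $\alpha$ with probability $1/(\alpha\Gamma)$.
2. Draw a vertex $x_1$ from $\mu/2$.
3. For $l=1,\dots,L-1$, choose $x$ uniformly from the list $x_1,\dots,x_l$, and set $x_{l+1}=y$ with probability $P_{xy}/\mu_x$.
4. Return $\alpha$ and the *region* $\Omega$ of all neighbors of $x_1,\dots,x_L$ in $G_\alpha$. Its rows form $S$ and its columns form $T$.

---

The first lemma shows that no vertex is selected often.

**Lemma 1**

*Always $\mu(\Omega)\le LM\alpha$. For every vertex $x$, $\Pr(x\in\Omega)\le L^2M^4/\Gamma$.*

*Proof.* The first claim follows from (5). If $x$ is active at $\alpha$, its $\alpha$-typical entries have $P$-mass at least $\mu_x\xi/(8M^2)$. Hence $x$ is active at no more than $16M^3/\xi\le LM^3$ scales. The walk preserves $\mu/2$, so each $x_l$ has this distribution. By (5), a scale at which $x$ is active contributes at most $LM\alpha/(\alpha\Gamma)$ to $\Pr(x\in\Omega)$. Other scales contribute nothing. ∎

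A region need not contain a whole component, because $V$ may be poorly connected on the component's support. In that case the component can be split with little loss, and it is enough to find a good part.

Fix a scale $\alpha$ and vertex weights $\omega\ge0$ with

$$\sum_x\omega_x\le2,\qquad \omega_x\le M\mu_x/\alpha.\tag{6}$$

A *splitting* is a collection of at most $16/\xi$ disjoint subsets of $\operatorname{supp}\omega$, called parts, such that the $\alpha$-typical entries not lying inside a part have total weight $\sum\omega_i\omega_j\le\xi$.

**Lemma 2**

*Let $\mathcal F$ be a family of vertex sets that includes at least one part of every splitting. With probability at least $(LM)^{-3L}/\Gamma$, Select chooses the scale $\alpha$, starts at a vertex $x_1\in\operatorname{supp}\omega$, and returns a region containing a member of $\mathcal F$.*

The proof is in Appendix A. Both lemmas have the same factor $1/\Gamma$. This is why $k$ cancels from the running time.

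### 2.3 Time complexity analysis

For least squares we use the parameters

$$A=\frac{48s}{\epsilon^2},\quad M=(136A)^2,\quad \xi=\frac1{16A\sqrt M},\quad\alpha_{\min}=\frac{\epsilon^2}{32k},\quad t=\lceil2^{17}A^2\rceil,$$

$$\vartheta=\tfrac12(LM)^{-3L}(64LM)^{-t},\qquad Q=\lceil2^{15}s\Gamma/(\vartheta\epsilon^3)\rceil.$$

Let $c(x)$ denote the number of stored components that are nonzero at vertex $x$.

---

**Algorithm 2** LCD for least squares NMF

- Given: $V,k,s,\epsilon$. Start from $X=0$.
- For $\Delta=1/2,1/4,\dots,\epsilon$, run one *phase*. Repeat the following *trial* $Q$ times, stopping early once $f$ has dropped by $\Delta$ in this phase.
  1. Call Select, and compute $w,h,D$ by (3) and (4).
  2. If $D\ge\max\{\Delta^2/(4096k),\ \alpha/256\}$, append $wh^T$ and multiply $X$ by the scalar that minimizes $f$.
- Zero out the rows of $W$ and columns of $H$ with $c(x)>256LM/\epsilon$.

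---

Let $\deg(x)$ be the number of nonzeros of $V$ at $x$. With the data structures of Section 5, a trial costs

$$\mathrm{poly}(L,M,t)\cdot\Big(1+\sum_{x\in\Omega}(\deg(x)+c(x))\Big).$$

There are at most $Q/\epsilon$ trials. Their regions do not depend on $X$, so we may regard them as drawn independently in advance. By Lemma 1, the expected number of regions containing $x$ is at most

$$q=(Q/\epsilon)L^2M^4/\Gamma=2^{O(A^4\log A)}.$$

Since $c(x)$ is at most the number of earlier regions containing $x$, the expected total of its terms is at most $q^2$. The total expected time is therefore

$$\mathrm{poly}(L,M,t)\cdot\big(Q/\epsilon+qN+q^2(m+n)\big)=2^{O(A^4\log A)}N,\tag{7}$$

where we used $\Gamma\le64k/\epsilon^2$ and $k,m,n\le N$.

## 3. LOCAL COORDINATE DESCENT FOR NMF WITH KL-DIVERGENCE

Now normalize $\sum_{i,j}V_{ij}=1$ and take $P=V$. The gradient of (2) is unbounded near zero. We first treat losses of bounded slope and then reduce (2) to them.

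### 3.1 Losses with bounded slope

Consider $F(X)=\sum_{i,j}V_{ij}\psi(X_{ij}/V_{ij})$, where a term with $V_{ij}=0$ means $X_{ij}$. For $B\ge2$, call $F$ *$B$-regular* if $\psi\ge0$, $\psi(0)\le B$, and $\zeta=1-\psi'$ is non-increasing and Lipschitz with

$$0\le\zeta(u)\le B\min(1,1/u),\qquad|\zeta'(u)|\le B/u^2.\tag{8}$$

Write $\zeta_{ij}(x)=\zeta(x/V_{ij})$, with $\zeta_{ij}=0$ when $V_{ij}=0$.

For example, let $\zeta$ equal 2 on $[0,1]$, fall linearly to zero at $1+\epsilon$, and vanish afterwards. Take $\psi(0)=1+\epsilon/4$. Then $F$ is $(8/\epsilon)$-regular and differs from the entrywise error $\|V-X\|_1$ by at most $\epsilon$.

The parameters are

$$\eta=\frac{\epsilon}{6B},\quad\tau=\frac\epsilon{24B},\quad\xi=\frac\tau{4B},\quad\beta=\frac{\tau\xi}{1024},\quad A=\frac{288B^2s}{\epsilon^2},\quad\alpha_{\min}=\frac{\epsilon^2}{288B^2k}.$$

Let $M$ be the least power of two that is at least $(16AB/\beta)^8$, and let $\mathcal G$ be the set of powers of two in $[1/M,M]$. Finally, set

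$$t=\Big\lceil\frac{B^2}{\beta^2}\log\frac{2LM^2}\beta\Big\rceil,\quad\vartheta=(LM)^{-3L}\Big(\frac\beta{2BLM^3}\Big)^{t+1},\quad Q=\Big\lceil\frac{40sB^2\Gamma}{\vartheta\beta\tau\epsilon}\Big\rceil.$$

---

**Algorithm 3** LCD for a $B$-regular loss

- Start from $X=0$ and perform $Q$ steps. With probability $1/(2\Gamma)$, a step replaces $X$ by $(1-\eta)X$ if this lowers $F$. Otherwise the step is a trial:
  1. Call Select. If $S$ is empty, end the trial.
  2. Independently for $l=1,\dots,t$, draw $i_l\in S$ in proportion to $\mu$, and then $\hat w_l$ uniformly from $\mu_{i_l}\mathcal G$.
  3. For $j\in T$, let $\hat h_j$ be the largest $z\in(\mu_j/\alpha)\mathcal G$ satisfying
  $$\frac1t\sum_l\zeta_{i_lj}(X_{i_lj}+\hat w_lz)\ge1+\beta,\tag{9}$$
  or zero if there is none.
  4. For $i\in S$, choose $w_i\in\{0\}\cup\mu_i\mathcal G$ to minimize $F(X+w\hat h^T)$.
  5. Append $w\hat h^T$ if it lowers $F$ by at least $\beta\alpha$.
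- Zero out the rows of $W$ and columns of $H$ with $c(x)>LMB^2/(\beta\epsilon)$.

---

Step 3 is a discretized one-variable update on the seed rows with an L1 penalty.

Define $q=QL^2M^4/\Gamma$. Besides sums of factor entries, the algorithm needs $X_{ij}$ only where $V_{ij}>0$, and each such value costs $O(1+c(i)+c(j))$. Each row is selected at most $q$ times in expectation, and there are $Q/(2\Gamma)\le q$ rescaling tests in expectation. As in Section 2.3, the expected time is

$$\mathrm{poly}(L,M,t)\,(Q+q^2N)=\exp\big(\mathrm{poly}(B/\epsilon)\log^2(2s)\big)\,N.\tag{10}$$

### 3.2 From bounded slope to the KL-divergence

A regular loss tolerates a few entries with $X_{ij}\ll V_{ij}$, which (2) penalizes heavily. We protect these entries by adding a small multiple of a coarse upper bound on $V$.

**Lemma 3**

*Suppose $V\le\rho Y$ entrywise, where $\rho\ge2$ and $Y$ is a $(k,s)$-factorization with total sum one. Given $V,k,s,\rho,\epsilon$, one can construct a random non-negative product $X^0$ with*

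$$\mathbb E\sum_{i,j}X^0_{ij}\le2,\qquad\mathbb E\sum_{i,j}V_{ij}\log_+\frac{V_{ij}}{KX^0_{ij}}=O(\epsilon),$$

*where $\rho\le K\le\mathrm{poly}(s\rho/\epsilon)$ and $\log_+=\max(0,\log)$. Its inner dimension is at most $\Pi k$, and the expected time is $O(\Pi N)$, where $\Pi=\mathrm{poly}(s\rho\log(2k)/\epsilon)$.*

The construction is in Appendix D. Let $a=8\log(K/\epsilon)$, and define a loss by $\psi(1)=0$ and

$$\zeta(u)=\begin{cases}\rho\,(1+a(1-\rho u)),&u\le1/\rho,\\1/u,&u\ge1/\rho.\end{cases}\tag{11}$$

This loss is $\rho(1+a)$-regular. LCD for the KL-divergence runs Algorithm 3 on it and returns $X+\epsilon X^0$.

## 4. APPROXIMATION GUARANTEES AND RELATIONS WITH OTHER METHODS

In Theorems 1–3, the factorization $Y$ is unknown to the algorithm.

### 4.1 Methods for least squares NMF

**Theorem 1**

*Let $V\ge0$ be arbitrary, and let $Y$ be any $(k,s)$-factorization. In expected time $2^{\mathrm{poly}(s/\epsilon)}N$, Algorithm 2 returns an $(O(k/\epsilon),\mathrm{poly}(s/\epsilon))$-factorization $WH$. With probability at least $0.9$,*

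$$\|V-WH\|_F^2\le\|V-Y\|_F^2+2\epsilon\|V\|_F^2.$$

The proof is in Appendix B. Sparsity on average is enough. Suppose the number of components of $Y$ at a vertex has mean $\bar s$ under $\mu/2$. Deleting the vertices with more than $2\bar s/\epsilon$ components adds at most $\epsilon\|V\|_F^2$ to the error, and the theorem then applies. One may also run GCD from the output, since descent preserves the error bound.

To our knowledge, no earlier method gives this guarantee on arbitrary data even in polynomial time. Arora et al. [2] approximate general NMF in time $2^{\mathrm{poly}(k\log(1/\epsilon))}\mathrm{poly}(m,n)$, and Moitra's exact algorithm [17] has an exponent of order $k^2$. For orthogonal NMF, where one or both factors have sparsity one, there is an additive scheme for constant $k$ [4] and a constant-factor approximation [7].

The closest work is that of Bhaskara and Tai [5] on dictionary learning. They obtain the same type of additive guarantee with an enlarged dictionary, in polynomial time. They need only one sparse factor, with bounded coefficients. However, their atoms are signed residual vectors, so the output is not an NMF.

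Several ingredients of our method are known. The outer analysis follows the greedy approximation argument of [12, 5]. Building an NMF one component at a time appears in [6]. The seeds combine length-squared sampling [9] with exhaustive sampling [3], and random walks are a standard tool in local clustering [19]. The new ingredient is the selection rule, with Lemmas 1 and 2. It works because a cut that is small in $V$ can cost little in the signed residual $V-X$, whatever the current $X\ge0$ is.

### 4.2 Methods for NMF with KL-divergence

**Theorem 2**

*Let $V\ge0$ have total sum one, let $F$ be $B$-regular, and let $Y$ be any $(k,s)$-factorization. In expected time (10), Algorithm 3 returns a $(k\,\mathrm{poly}(B/\epsilon),\mathrm{poly}(sB/\epsilon))$-factorization $WH$. With probability at least $0.9$, $F(WH)\le F(Y)+2\epsilon$.*

In particular, the example in Section 3.1 gives $\|V-WH\|_1\le\|V-Y\|_1+4\epsilon\|V\|_1$ for every $V\ge0$. For fixed $\epsilon$, the time is $(2s)^{O(\log 2s)}N$.

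**Theorem 3**

*Let $V\ge0$ have total sum one. Let $Y$ be any $(k,s)$-factorization with total sum one and $V\le\rho Y$, where $\rho\ge2$. With probability at least $0.8$, the method of Section 3.2 returns non-negative factors with*

$$\mathrm{KL}(WH)\le\mathrm{KL}(Y)+O(\epsilon).$$

*The inner dimension is $k\,\mathrm{poly}(s\rho\log(2k)/\epsilon)$, and the expected time is $C(s,\rho,\epsilon)\,N\log^{O(1)}(2k)$.*

The proofs are in Appendices C and D. The condition on the sum of $Y$ holds at every stationary point of (2). Greedy mixture fitting under bounded density ratios goes back to Li and Barron [15], who assume that the best next component can be found. Finding a good component is the main difficulty here. Recent solvers for the KL and L1 losses [14, 18] are local methods without such a guarantee.

### 4.3 Extra components are necessary

The inner dimension cannot be kept close to $k$, even for noiseless data.

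**Theorem 4**

*There is a constant $c>0$ for which the following task is NP-hard. Given $k$ and a 0/1 matrix $V$ that equals a $(k,4)$-factorization, find non-negative factors of inner dimension at most $(1+c)k$ with $\|V-WH\|_F^2\le cN$. The same holds with $\|V-WH\|_1$ or $\mathrm{KL}(WH)$ in place of the squared error.*

Appendix E proves this by combining the set basis gadget of [20, 11] with a rounding argument.

## 5. IMPLEMENTATION ISSUES

We count real arithmetic, square roots, logarithms, rounding, random draws and evaluations of $\psi$ and $\zeta$ at unit cost. Alias tables [23], built in linear time, make each step of a walk take constant time. Each entry is typical at no more than $2M$ scales, so the adjacency lists of all graphs $G_\alpha$ take time $O(MN)$ to build.

Each vertex keeps a sorted list of the components that are nonzero there. Products with $R$ on $S\times T$ are computed from the nonzeros of $V$ and these lists, without forming $R$. The overall scale of $X$ is stored as one number. Algorithm 2 also maintains $\langle V,X\rangle$ and $\|X\|_F^2$, so its rescaling takes constant time.

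## 6. DISCUSSION AND CONCLUSIONS

When both factors are sparse, variable selection can approximate the global optimum of NMF in time linear in the data, at any rank. The result is a worst-case theorem. Its constants are far too large for practical use, and we report no experiments. The error is additive, and the guarantee for (2) needs the ratio bound $\rho$. We do not know whether this bound can be removed, or whether sparsity of one factor suffices for linear time.

## APPENDIX

### A. Proof of Lemma 2

We build a random splitting and compare its distribution with that of Select.

Let $a=\xi/8$ and $\gamma=\xi^2/128$. Maintain a set $Z$ of unassigned vertices, initially $\operatorname{supp}\omega$. Let $d(x)$ be the current $\omega$-weight of the $G_\alpha$-neighbors of $x$ in $Z$. Repeat the following steps.

1. If $\{x\in Z:d(x)\ge a\}$ has $\omega$-weight less than $a$, stop. Otherwise draw $x$ from this set in proportion to $\omega$, and move its neighbors in $Z$ into a new part.
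2. While the vertices of the current part with $d(x)\ge\gamma$ have weight at least $\gamma$, draw one of them in proportion to $\omega$, and move its neighbors in $Z$ into the part.

Each part has weight at least $a$, so there are at most $16/\xi$ parts. Each draw moves weight at least $\gamma$, so a part uses at most $2/\gamma\le L$ draws.

The typical entries not inside a part fall into three groups.

- Entries at an inactive vertex have total weight at most $2\cdot\xi/8=\xi/4$, by (6).
- When a part is finished, its edges to $Z$ have weight $\sum_{x\in\text{part}}\omega_xd(x)\le4\gamma$. Over all parts, this is at most $64\gamma/\xi=\xi/2$.
- At the end, the edges inside $Z$ have weight $\frac12\sum_{x\in Z}\omega_xd(x)\le2a=\xi/4$.

So the result is always a splitting, and one of its parts belongs to $\mathcal F$.

Suppose a part can be generated by the draws $y_1,\dots,y_l$. Then $y_1\in\operatorname{supp}\omega$, each later $y_h$ is adjacent in $G_\alpha$ to an earlier one, and the part lies in the union of their neighborhoods. For any fixed index $c$, the probability that the $c$th part has these draws is at most

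$$\prod_{h=1}^l\frac{\omega_{y_h}}\gamma\le\prod_{h=1}^l\frac{M\mu_{y_h}}{\gamma\alpha}.$$

Given the scale $\alpha$, the probability that Select begins with the same sequence is at least

$$\frac{\mu_{y_1}}2\prod_{h=2}^l\frac{\mu_{y_h}}{LM\alpha}.$$

Since $\gamma\ge2/L$, the second bound is at least $\alpha(LM)^{-2L}$ times the first.

There are at most $L^2$ pairs $(c,l)$. For one of them, with probability at least $L^{-2}$, the $c$th part uses $l$ draws and belongs to $\mathcal F$. Summing over the corresponding sequences, Select succeeds with conditional probability at least $\alpha(LM)^{-2L}L^{-2}\ge\alpha(LM)^{-3L}$. It chooses this scale with probability $1/(\alpha\Gamma)$. ∎

### B. Proof of Theorem 1

The time bound is (7). Put $p_x=\sqrt{\mu_x}$. Before each trial, $X$ is optimally scaled, so $\langle R,X\rangle=0$ and $\|R\|_F\le1$. We may also scale $Y$ optimally, which gives $\|Y\|_F\le1$.

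Write $Y=\sum_r\sigma_ru_rv_r^T$ with $\sigma_r>0$ and non-negative unit vectors $u_r,v_r$. Non-negativity gives $\sum_r\sigma_r^2\le\|Y\|_F^2\le1$. Let $U_r$ be the set of vertices in the supports of $u_r$ and $v_r$.

Steps 1–3 analyze one trial of phase $\Delta$, assuming $f(X)-f(Y)>\Delta$.

**Step 1: useful components.** Let $\lambda_r=u_r^TRv_r$. Convexity gives $\Delta\le2\langle R,Y-X\rangle=2\sum_r\sigma_r\lambda_r$. By Cauchy–Schwarz,

$$\sum_{r:\lambda_r>0}\lambda_r^2\ge\Delta^2/4.$$

Define $E_r=\mu(U_r)+\sum_{\text{rows }i\in U_r}\|R_{i,:}\|^2$. Sparsity gives $\sum_rE_r\le3s$. Call $r$ *useful* if $\lambda_r>0$ and

$$\lambda_r^2\ge\max\{\Delta^2/(16k),\ \Delta^2E_r/(48s)\}.$$

The other positive $\lambda_r$ have squares summing to at most $\Delta^2/8$. Hence

$$\sum_{r\text{ useful}}\lambda_r^2\ge\Delta^2/8.\tag{12}$$

Fix a useful $r$ and drop its index. Then $E\le A\lambda^2$, and there is a scale with $\alpha\le\lambda^2<2\alpha$.

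**Step 2: every splitting has a good part.** For non-negative $u,v$ of norm at most one, $(Rv)_i\le(Vv)_i\le p_i$. So, for any $C>0$, zeroing the coordinates with $u_i>Cp_i$ lowers $u^TRv$ by at most $\sum_iu_i^2/C\le1/C$. The same holds for $v$. We call this *trimming at $C$*.

Trim both vectors at $4/\lambda$, leaving $u^TRv\ge\lambda/2$. Set

$$\omega_i=\frac{u_ip_i}{\lambda\sqrt A},\qquad\omega_j=\frac{v_jp_j}{\lambda\sqrt A}.$$

Then $\sum_x\omega_x\le\sqrt2$ and $\omega_x\le4\mu_x/\lambda^2$, so (6) holds. Also

$$u_iv_jV_{ij}=A\lambda^2\omega_i\omega_j\sqrt{\kappa_{ij}}.$$

Take any splitting. We bound the sum of $u_iv_jV_{ij}$ over the entries not inside a part.

- Entries with $\kappa_{ij}<1/(M\alpha)$ contribute at most $A\lambda^2/(2\sqrt{M\alpha})\le A\lambda/\sqrt M$, because $\sum_{i,j}\omega_i\omega_j\le1/2$.
- If $\kappa_{ij}>M/\alpha$, then $u_iv_jV_{ij}\le16V_{ij}^2/(\lambda^2\sqrt{\kappa_{ij}})\le16V_{ij}^2/(\lambda\sqrt M)$. These entries contribute at most $16A\lambda/\sqrt M$.
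- Typical entries contribute at most $A\lambda^2\xi\sqrt{M/\alpha}\le\lambda/8$.

The total is at most $\lambda/4$. Let $u^c,v^c$ be the restrictions to part $c$. Since $R\le V$ entrywise,

$$\sum_c(u^c)^TRv^c\ge\lambda/4,\qquad\text{while}\qquad\sum_c\|u^c\|\|v^c\|\le1.$$

So some part supports non-negative unit vectors $u',v'$ with $u'^TRv'\ge\lambda/4$. By Lemma 2, with probability at least $(LM)^{-3L}/\Gamma$, the scale is $\alpha$, the start $x_1$ lies in $U$, and $\Omega\cap U$ supports such a pair.

**Step 3: the update finds it.** Condition on such an outcome. Trim $u'$ at $8/\lambda$, so that $u'^TRv'\ge\lambda/8$. Then $b=\sum_iu'_ip_i$ lies in $[\lambda/8,\sqrt A\lambda]$. The distribution $\nu_i=u'_ip_i/b$ satisfies

$$\nu_i\le64\mu_i/\lambda^2\le64LM\,\mu_i/\mu(S).\tag{13}$$

Suppose first that the seeds are drawn from $\nu$. Let $z$ and $\hat z$ be the restrictions to $T$ of $R^Tu'$ and $(b/t)R^Tw^0$. Then $\mathbb E\hat z=z$ and

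$$\mathbb E\|\hat z-z\|^2\le\frac{b^2}t\sum_i\frac{\nu_i\|R_{i,:}\|^2}{\mu_i}\le\frac{64A^2\lambda^2}t\le\frac{\lambda^2}{2048}.$$

So $\|\hat z-z\|\le\lambda/32$ with probability at least $1/2$. The positive part of $z$ has norm $\|z_+\|\ge\langle z,v'\rangle\ge\lambda/8$, and $h$ is a positive multiple of $\hat z_+$. On this event,

$$\frac{u'^TRh}{\|h\|}\ge\|\hat z_+\|-\frac\lambda{32}\ge\|z_+\|-\frac\lambda{16}\ge\frac\lambda{16}.$$

By (4), $D\ge\lambda^2/256$, so the candidate is accepted. By (13), under the actual seed distribution this has probability at least $\frac12(64LM)^{-t}$.

**Step 4: the phases.** For each useful $r$, with probability at least $\vartheta/\Gamma$, the trial starts in $U_r$ and lowers $f$ by at least $\lambda_r^2/256$. At most $s$ of these events occur together. By (12), the expected decrease is at least $\vartheta\epsilon^2/(2^{11}s\Gamma)$.

The total decrease is at most one. Hence the probability that a phase performs all $Q$ trials with $f(X)-f(Y)>\Delta$ is at most $\epsilon/16$. There are at most $1/\epsilon$ phases, so with probability at least $15/16$ this never happens.

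In that case each phase either reaches a gap of at most $\Delta$ or lowers $f$ by $\Delta$. The initial gap is at most one. By induction, phase $\Delta$ ends with a gap of at most $\Delta$.

A phase accepts at most $4096k/\Delta+1$ components, which gives $O(k/\epsilon)$ in total. Each accepted component has $\mu(\Omega)\le LM\alpha\le256LMD$, so $\sum_x\mu_xc(x)\le256LM$. The vertices removed at the end therefore have weight at most $\epsilon$, and removing them adds at most $\epsilon$ to $f$. ∎

### C. Proof of Theorem 2

Scale $Y$ optimally. Then $\sum Y_{ij}=\sum Y_{ij}\zeta_{ij}(Y_{ij})\le B$. For a matrix $b\ge0$, define its *gain* as

$$g(b)=F(X)-F(X+b)=\sum_{i,j}\big(\phi_{ij}(b_{ij})-b_{ij}\big),\qquad\phi_{ij}(z)=\int_0^z\zeta_{ij}(X_{ij}+y)\,dy.$$

Each $\phi_{ij}$ is concave and vanishes at zero, so $g$ is subadditive. By (8),

$$0\le\phi_{ij}(z)\le\min\{Bz,\ 2B\sqrt{V_{ij}z}\}.\tag{14}$$

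Steps 1–3 assume $F(X)-F(Y)>\epsilon$.

**Step 1: rescaling helps, or there are useful components.** Let $\Phi(c)=F(cX)$. By (8), $\Phi''(c)\le B/c^2$, and so

$$F((1-\eta)X)\le F(X)-\eta\Phi'(1)+2B\eta^2.$$

By convexity,

$$F(X+\eta Y)\le(1-\eta)\Phi\big(\tfrac1{1-\eta}\big)+\eta F(Y)\le F(X)-\eta\epsilon+\eta\Phi'(1)+B\eta^2.$$

The two decreases sum to at least $\eta\epsilon-3B\eta^2=2\tau\epsilon$. Thus either rescaling lowers $F$ by at least $\tau\epsilon$, or $g(\eta Y)\ge\tau\epsilon$.

Assume the latter. Let $b_r$ be the components of $\eta Y$, with total sums $\pi_r$ and vertex supports $U_r$. Then $\sum\pi_r\le\epsilon/6$, $\sum\mu(U_r)\le2s$ and $\sum g(b_r)\ge\tau\epsilon$. Call $r$ useful if

$$g(b_r)\ge\frac{\tau\epsilon}6\max\Big\{\frac1k,\ \frac{6\pi_r}\epsilon,\ \frac{\mu(U_r)}{2s}\Big\}.$$

The useful components have total gain at least $\tau\epsilon/2$. Since $g(b_r)\le B\pi_r$,

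$$\sum_{r\text{ useful}}\pi_r\ge\tau\epsilon/(2B).\tag{15}$$

Fix a useful $r$ and drop its index. Then $g(b)\ge\tau\pi$, $\mu(U)\le A\pi$ and $\pi\ge2\alpha_{\min}$. Choose the scale with $\alpha\le\pi<2\alpha$.

**Step 2: every splitting has a good part.** Write $b_{ij}=\pi\omega_i\omega_j$, where $\omega$ sums to one on the rows and on the columns. Deleting an entry of $b$ loses at most $\phi_{ij}(b_{ij})$ of the gain.

Zero out all $\omega_x>M^{1/4}\mu_x/\alpha$. By (14) and Cauchy–Schwarz, such a vertex costs at most $2B\sqrt{\mu_x\pi\omega_x}\le2BM^{-1/8}\pi\omega_x$. The total cost is at most $4BM^{-1/8}\pi$, and (6) now holds.

Given a splitting, delete the remaining entries that are not inside a part.

- Those with $\kappa_{ij}<1/(M\alpha)$ have $V$-mass at most $\mu(U)^2/(M\alpha)\le2A^2\pi/M$. By (14), they cost at most $3AB\pi/\sqrt M$.
- Those with $\kappa_{ij}>M/\alpha$ have $b_{ij}\le\pi\sqrt M\mu_i\mu_j/\alpha^2\le2V_{ij}/\sqrt M$. They cost at most $2AB\pi/\sqrt M$.
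- The typical ones cost at most $B\xi\pi=\tau\pi/4$.

By the choice of $M$, all deletions together cost at most $\tau\pi/2$. So some part has gain at least $\tau\xi\pi/32=32\beta\pi$. By Lemma 2, with probability at least $(LM)^{-3L}/\Gamma$, Select chooses $\alpha$, starts in $U$, and returns a region containing such a part.

**Step 3: the update finds it.** Condition on such an outcome. On the part, $b=wh^T$ with $w_i=\pi\omega_i\le M\mu_i$ and $h_j=\omega_j\le M\mu_j/\alpha$.

Delete the rows of negative gain. Also delete the rows with $w_i<\mu_i/M$, which costs at most $AB\pi/M\le\beta\pi$. Round each remaining $w_i$ down into $\mu_i\mathcal G$. By concavity, each row keeps at least half of its gain. Now $g(wh^T)\ge15\beta\pi$, and $\pi'=\sum_iw_i$ lies in $[\beta\pi/B,\pi]$.

Suppose first that each seed $(i_l,\hat w_l)$ equals $(i,w_i)$ with probability $w_i/\pi'$. Define

$$e_j(z)=\sum_i\frac{w_i}{\pi'}\zeta_{ij}(X_{ij}+w_iz)-1.$$

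This function is non-increasing with values in $[-1,B]$, and

$$g(w\hat h^T)=\pi'\sum_j\int_0^{\hat h_j}e_j.$$

Let $z_j$ be the largest value of the grid $(\mu_j/\alpha)\mathcal G$ with $e_j(z_j)\ge2\beta$, or zero if there is none. If $z_j<h_j$, then $e_j<2\beta$ from the next grid value on, and this value is $2z_j$ or $\mu_j/(M\alpha)$. So in all cases

$$\int_0^{h_j}e_j\le2\int_0^{z_j}e_j+\frac{B\mu_j}{M\alpha}+2\beta h_j.$$

Multiply by $\pi'$ and sum over the columns of the part. Using $2AB/M\le\beta$, we obtain

$$\pi'\sum_{j\in T}\int_0^{z_j}e_j\ge6\beta\pi.$$

The left side of (9) is an average of independent variables in $[0,B]$ with mean $1+e_j(z)$. By Hoeffding's inequality, a nonzero $z_j$ passes the test with probability at least $1/2$. A value with $e_j(z)<0$ passes with probability at most $\beta/(2LM^2)$, and choosing it loses at most $\pi'z$. The grid values of all columns of $T$ sum to at most $2M\mu(T)/\alpha\le2LM^2$. Therefore

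$$\mathbb E\,g(w\hat h^T)\ge3\beta\pi-\beta\pi=2\beta\pi.$$

Always $g(w\hat h^T)\le B\pi LM^2$. So this gain is at least $\beta\pi$ with probability at least $\beta/(BLM^2)$. Step 4 of Algorithm 3 does at least as well as $w$, and the candidate is then accepted.

The assumed seed distribution gives $(i,w_i)$ probability at most $BM\mu_i/(\beta\alpha)$. The actual one gives it probability at least $\mu_i/(2LM^2\alpha)$. Altogether, with probability at least $\vartheta/\Gamma$, a trial starts in $U$ and gains at least $\beta\pi$.

**Step 4: conclusion.** At most $s$ of these events occur together. By (15), in either case of Step 1 the expected decrease per step is at least $\vartheta\beta\tau\epsilon/(4sB\Gamma)$. The total decrease is at most $F(0)\le B$. Hence the gap stays above $\epsilon$ for all $Q$ steps with probability at most $0.1$.

The scales of the accepted components sum to at most $B/\beta$. So there are at most $B/(\beta\alpha_{\min})$ components, and $\sum_x\mu_xc(x)\le LMB/\beta$. The vertices removed at the end have weight at most $\epsilon/B$, which adds at most $\epsilon$ to $F$. ∎

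### D. Proofs of Lemma 3 and Theorem 3

**One cover.** Fix $\delta\in(0,1/2]$. In this appendix, put $d=\delta/(8\rho)$, $M=2s^2/d^4$ and $\alpha_{\min}=d/(2k)$.

For each scale $\alpha$, draw $\lceil M/(d^6\alpha)\rceil$ entries independently from the distribution $V$. For each drawn entry $(i,j)$ that is $\alpha$-typical, form the component equal to $M\mu_x\mu_y/\alpha$ on $(x,y)\in\mathcal N_\alpha(j)\times\mathcal N_\alpha(i)$. Let $Z_\delta$ be the sum of these components.

There are $O(Mk/d^7)$ components. By (5), writing them down takes expected time $O(M^2(m+n)/d^6)$ per scale. Each has total sum at most $M^3\alpha$. Since an entry is typical for at most $2M$ scales, the expected total sum of $Z_\delta$ is at most $K_\delta=4M^5/d^6$.

We claim that the entries with $Z_\delta<V$ have expected $V$-mass at most $2\delta$.

Write the components of $Y$ as $Y^r_{ij}=\pi_r\omega^r_i\omega^r_j$, where $\omega^r$ sums to one on each side and $\sum\pi_r=1$. Divide $V$ into shares $V^r_{ij}=V_{ij}Y^r_{ij}/Y_{ij}\le\rho Y^r_{ij}$, with $0/0=0$. Discard the shares with $\pi_r<d/k$ or $\pi_r<d\mu(U_r)/s$. Their mass is at most $3\rho d$.

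For each other $r$, drop the index and choose the scale with $\alpha\le\pi<2\alpha$. Discard the following entries from its share, in order.

- Entries at vertices with $\mu_x<d\pi\omega_x$. Their mass is at most $2d\pi$.
- Entries with $\kappa_{ij}<1/(M\alpha)$. Their mass is at most $\mu(U)^2/(M\alpha)\le d\pi$.
- Entries with $\kappa_{ij}>M/\alpha$. They satisfy $Y^r_{ij}\le V_{ij}/(Md^2)$, so their mass is at most $\rho d\pi$.

Let $E$ be the remaining set of entries of this share. Say that $(i,j)\in E$ *completes* $(x,y)\in E$ if $(x,j)$ and $(i,y)$ are in $E$.

Let $E'$ consist of the entries of $E$ whose completions have weight $\sum\omega_i\omega_j<d^3$, and let $\theta$ be the weight of $E'$. Two applications of Cauchy–Schwarz show that the quadruples with $(x,y),(x,j),(i,y),(i,j)\in E'$ have product weight at least $\theta^4$. Hence $\theta^4\le\theta d^3$, so $\theta\le d$. Discard $E'$ too, at a cost of at most $\rho d\pi$. In total we have discarded mass at most $8\rho d=\delta$.

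The completions of a surviving entry $(x,y)$ have $V$-mass at least

$$\sum\frac{\mu_i\mu_j}{M\alpha}\ge\frac{d^5\pi^2}{M\alpha}\ge\frac{d^5\alpha}M.$$

One of them is drawn at scale $\alpha$, except with probability $e^{-1/d}\le\delta$. Then $(Z_\delta)_{xy}\ge M\mu_x\mu_y/\alpha\ge V_{xy}$. This proves the claim.

**Proof of Lemma 3.** Let $\Lambda=\log(\rho k/\epsilon^2)$. Let $\delta$ run over $\epsilon2^{-l}$ for $l=0,\dots,\lceil\log_2\Lambda\rceil$, and set

$$X^0_{ij}=\mu_i\mu_j+\sum_\delta\frac\delta{K_\delta}(Z_\delta)_{ij}.$$

The bounds on the expected sum, the inner dimension and the time follow from the construction.

Choose an absolute constant $c\ge1$ with $K_\delta/\delta\le(s\rho/\delta)^c$, and put $K=(s\rho/\epsilon)^c$. Suppose $Z_\delta\ge V$ at an entry for some $\delta$. Then $\log_+(V_{ij}/(KX^0_{ij}))$ is at most $c$ times the number of values of $\delta$ for which this inequality fails. By the claim, such entries contribute at most $c\sum_\delta2\delta\le4c\epsilon$ in expectation.

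The other entries have expected mass at most $2\epsilon/\Lambda$. For them, $X^0_{ij}\ge\mu_i\mu_j$ and $\log_+z\le\sqrt z$ give

$$\log_+\frac{V_{ij}}{KX^0_{ij}}\le\Lambda+\sqrt{\rho e^{-\Lambda}\frac{Y_{ij}}{\mu_i\mu_j}}.$$

The first term contributes at most $2\epsilon$. For the second, put $y_x=\sum_r\sqrt{\pi_r}\,\omega^r_x$. Then $Y_{ij}\le y_iy_j$, and $y$ sums to at most $\sqrt k$ on each side. By Cauchy–Schwarz,

$$\sum_{i,j}V_{ij}\sqrt{\frac{Y_{ij}}{\mu_i\mu_j}}\le\Big(\sum_iy_i\Big)^{1/2}\Big(\sum_jy_j\Big)^{1/2}\le\sqrt k.$$

So the second term contributes at most $\sqrt{\rho ke^{-\Lambda}}=\epsilon$. ∎

**Proof of Theorem 3.** Let $\psi_0(u)=u-1-\log u$ and $u_0=\epsilon/K$. The function $\psi$ defined by (11) equals $\psi_0$ for $u\ge1/\rho$, so $F(Y)=\mathrm{KL}(Y)$. For $y=\rho u\le1$,

$$\psi(u)-\psi_0(u)=\int_y^1(1-z)\Big(a-\frac1z\Big)dz=(1-y)+\frac a2(1-y)^2+\log y.$$

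For $y\ge1/2$, the integrand is non-negative. For $y<1/2$ and $u\ge u_0$, the last expression is non-negative because $a/8=\log(1/u_0)$. Since $\psi$ decreases on $[0,u_0]$, we get $\psi(u)\ge\psi_0(\max(u,u_0))$ for all $u\ge0$. It follows that, for $z>0$,

$$\psi_0(u+z)\le\psi(u)+z+\log_+(u_0/z).$$

Apply this with $u=X_{ij}/V_{ij}$ and $z=\epsilon X^0_{ij}/V_{ij}$, and add the terms with $V_{ij}=0$. This gives

$$\mathrm{KL}(X+\epsilon X^0)\le F(X)+\epsilon\sum_{i,j}X^0_{ij}+\sum_{i,j}V_{ij}\log_+\frac{V_{ij}}{KX^0_{ij}}.$$

By Theorem 2, $F(X)\le\mathrm{KL}(Y)+2\epsilon$ with probability at least $0.9$. By Lemma 3 and Markov's inequality, the other two terms sum to $O(\epsilon)$ with probability at least $0.9$. The bounds on time and inner dimension follow because $B=O(\rho\log(s\rho/\epsilon))$ does not depend on $k$. ∎

### E. Proof of Theorem 4

For some constant $c_0>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within a factor $1+c_0$ [1]. Take a cubic graph with $n_0$ nodes, $m_0=3n_0/2$ edges, and minimum cover size $\tau\ge n_0/2$.

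**The matrix.** We describe each row by its set of ones. A node $i$ has columns $x_i,y_i$ and a row $\{x_i,y_i\}$. An edge $ij$ has four private columns $a,b,d,e$ and five rows:

$$\{x_i,a,b\},\quad\{y_j,b,d\},\quad\{y_i,d,e\},\quad\{x_j,e,a\},\quad\{a,b,d,e\}.$$

Every row and column has at most four ones, so $V$ has spectral norm at most 4. Also $N=26n_0$.

From a minimum cover, choose the rows of $H^*$ as follows. Use $\{x_i\}$ and $\{y_i\}$ for nodes in the cover, and $\{x_i,y_i\}$ for the other nodes. For an edge $ij$ with $i$ in the cover, use $\{a,b\},\{d,e\},\{y_j,b,d\},\{x_j,e,a\}$. Otherwise use $\{b,d\},\{e,a\},\{x_i,a,b\},\{y_i,d,e\}$. Each row of $V$ is a disjoint union of at most two of these sets, and each column occurs in at most four. So $V$ is a $(k,4)$-factorization with $k=n_0+4m_0+\tau$.

**From rectangles to a vertex cover.** Suppose $K$ nonempty all-ones rectangles cover the ones of $V$. Assign a rectangle to an edge if it contains one of that edge's private columns. Assign it to node $i$ if its columns lie in $\{x_i,y_i\}$. No rectangle is assigned twice.

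Each node receives at least one rectangle. Call it *split* if it receives more. Each edge receives at least four, because the entries in columns $b,d,e,a$ of its first four rows, respectively, need distinct rectangles.

Suppose neither endpoint of an edge is split. The single rectangle of each endpoint contains both of its columns, so it contains no row of the edge. The four entries in columns $x_i,y_j,y_i,x_j$ then need four one-row rectangles assigned to the edge, and the last row needs a fifth.

Thus the split nodes, together with one endpoint of each edge they miss, form a vertex cover of size at most $K-n_0-4m_0$.

**From a factorization to rectangles.** Let $X$ have at most $(1+c)k\le N$ components, with entrywise error $\|V-X\|_p^p\le cN$ for $p=1$ or $p=2$. Write a component as $\sigma uv^T$ with $\|u\|_p=\|v\|_p=1$. Let $z$ be its $\ell_p$ norm on the zeros of $V$, and put $\theta=\sqrt{z/\sigma}\le1$.

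Let $S=\{i:u_i>\theta\}$ and $T=\{j:v_j>\theta\}$. The component exceeds $z$ on $S\times T$, so this rectangle is all ones in $V$. Splitting the sum of $(u_iv_j)^p$ over $i\notin S$ between the zeros and the ones of $V$ gives

$$\sum_{i\notin S}u_i^p\le\theta^{2p}+4\theta^p\le5\theta^p.$$

The same bound holds for $v$ outside $T$. By the spectral norm bound, the component has total sum at most $40\sigma\theta=40\sqrt{z\sigma}$ on the ones outside $S\times T$.

Non-negativity gives $\sum z^p\le cN$ and $\sum\sigma^p\le\|X\|_p^p\le4N$, with sums over the components. There are at most $N$ components, so $\sum z\le\sqrt cN$ and $\sum\sigma\le4N$. Hence $X$ has total sum $O(c^{1/4}N)$ on the ones covered by no rectangle. At most $4cN$ ones have $X_{ij}<1/2$. So only $O(c^{1/4}N)$ ones are uncovered, and we cover them individually.

This produces a vertex cover of size $\tau+O(c^{1/4}n_0)$, which is at most $(1+c_0)\tau$ for small $c$. The reduction tries every possible value of $\tau$ and keeps the smallest cover found.

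Finally, $\mathrm{KL}(X)\ge\sum_{i,j}(\sqrt{V_{ij}}-\sqrt{X_{ij}})^2$. By Cauchy–Schwarz, $\mathrm{KL}(X)\le cN$ implies $\|V-X\|_1=O(\sqrt cN)$, so the KL case follows from the case $p=1$. ∎
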